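\documentclass[fleqn,11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\nb}{\nabla}
\newcommand{\la}{\lambda}
\newcommand{\ep}{\varepsilon}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\dd}{\nabla\nabla\!:\!}
\newcommand{\st}[1]{\par\medskip\noindent{\sc #1}\ }
\newcommand{\pf}[1]{\par\medskip\noindent{\sc Proof of #1}\par\smallskip}
\newcommand{\qed}{\hfill$\square$\par}

\begin{document}

\begin{center}
{\Large\bf Exact Parameterized Stochastic Particle Flows\\[1mm]
for Non-Gaussian Problems, with Optimal Stiffness}\\[3mm]
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Dai and Daum found a matrix-parameterized family of stochastic particle flows that is exact for linear Gaussian problems. Can this family be made exact for nonlinear, multimodal problems? Can the drift remain linear? How stiff must an exact flow be? We answer these questions for log-densities that have bounded Hessians and are strongly concave at large distances. After the Hessians are replaced by their averages, a single Lipschitz correction makes every member of the family exact. The correction can be moved into the diffusion matrix, leaving a closed-form drift or even a linear one. Its size is $O(\delta(\sqrt n+G))$, where $n$ is the dimension, $G$ is the size of the log-density gradients at one point, and $\delta$ is the oscillation of the Hessians. The theorem of Dai and Daum is the case $\delta=0$. A matching lower bound, valid for all exact flows, shows that this order is optimal. For strongly log-concave problems, the same order of diffusion is sufficient, and in the worst case necessary, for the errors of an exact flow to contract.
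\end{abstract}

\section{Introduction}

A particle flow filter carries out a Bayesian update by moving equally weighted particles along a homotopy from the prior $g$ to the posterior, which is proportional to $gh$ \cite{DH}. Dai and Daum \cite{DD} unified several such flows in one family, indexed by a matrix $K$. Their main result, Theorem 2.1 of \cite{DD}, says that the family is exact when $\nb\log g$ and $\nb\log h$ are linear. Later work has studied the choice of diffusion and the reduction of stiffness \cite{DD2,DD3}. For nonlinear problems, these flows are used with linearization \cite{BPSS}, with a Gaussian variational approximation \cite{YCA}, or with importance weights that remove the bias \cite{BG}.

The existence of some exact flow for a non-Gaussian problem is well known. One can solve a weighted Poisson equation \cite{Rei,LMMR} or integrate one coordinate at a time \cite{HDP}, and then add any dynamics that preserves the current density \cite{MCF}. These results do not give a globally Lipschitz drift under our assumptions. In fact, the Poisson drift can fail to be even one-sided Lipschitz for a strongly log-concave problem in the plane (Section 4). Annealed Langevin dynamics has a simple drift, but it lags behind the homotopy \cite{CKSV,GTC}. Lipschitz estimates for flow matching \cite{Ste} concern a different path of densities.

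This paper has two aims. The first is to remove the linearity assumption from the theorem of \cite{DD} while keeping the whole family. We give three exact extensions:
\begin{enumerate}
\item[(1)] a state-independent diffusion matrix, with a globally Lipschitz drift;
\item[(2)] a closed-form drift, with a bounded Lipschitz diffusion matrix;
\item[(3)] a linear drift, with a state-dependent diffusion matrix.
\end{enumerate}
Each reduces to the formulas of \cite{DD} in the linear Gaussian case. The idea of fixing the drift and solving for the diffusion is due to Daum, Huang and Noushin \cite{DHN}, who carried it out in special cases.

The second aim is to determine the cost of exactness. We show that the worst-case size of the coefficients of an exact flow is of order $\delta(\sqrt n+G)$, up to an additive constant. To our knowledge, neither the upper bounds nor the lower bounds were known. The main step solves a divergence equation with quadratically growing data. It combines integration along rays outside a ball with a Poisson equation for the compactly supported remainder.

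Section 2 states the three extensions. Section 3 gives their statistical properties and the lower bound, Section 4 lists special cases, and Section 5 treats stability. The proofs are in the Appendix.

\medskip\noindent{\em Notations.}
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\dd A=\sum_{i,j}\partial_i\partial_jA_{ij}$. Gradients and Lipschitz constants refer to $x$. The letter $C$ denotes a positive constant that may change from line to line. It depends only on the numbers $\alpha,\beta,b$ introduced below, and never on the dimension.

\section{Derivation of Exact Parameterized Flows}

Let $g$ and $h$ be smooth and positive on $\R^n$. For $\la\in[0,1]$ put
\[
\ell=\log h,\qquad V=-\log g-\la\ell,\qquad p(x,\la)=e^{-V}\Big/\!\int e^{-V}dx .
\]
Averages under $p(\cdot,\la)$ are denoted by $\av{\cdot}$. Variances and covariances refer to this density unless we say otherwise. We assume that there are $\alpha,\beta>0$ and $b\ge0$ such that, for $\la=0$ and $\la=1$ and all $x,y$,
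\begin{itemize}
\item[(H1)] $\|\nb^2V(x)\|\le\beta$,
\item[(H2)] $(\nb V(x)-\nb V(y))\cdot(x-y)\ge\alpha|x-y|^2-b|x-y|$.
\end{itemize}
Both conditions then hold for every $\la\in[0,1]$. The case $b=0$ is strong log-concavity, and $b>0$ allows several modes. No bound on third derivatives is assumed. Our estimates involve the two numbers
\begin{gather*}
\delta=\max_{\la\in\{0,1\}}\sup_{x,y}\|\nb^2V(x)-\nb^2V(y)\|\le2\beta,\\
N=\sqrt n+|\nb\log g(0)|+|\nb\log h(0)| .
\end{gather*}
The origin may be placed anywhere. The linearity assumption of \cite{DD} says exactly that $\delta=0$.

Consider Borel coefficients $f$ and $Q\ge0$ with $\int_0^1\av{|f|+\|Q\|}\,d\la<\infty$. We call the flow $(f,Q)$ {\em exact} if
\begin{equation}
dx=f(x,\la)\,d\la+Q(x,\la)^{1/2}\,dW_\la \label{sde}
\end{equation}
has a weak solution whose density is $p(\cdot,\la)$ for every $\la\in[0,1]$. Since $\partial_\la p=p(\ell-\av\ell)$, It\^o's formula and the superposition principle give the following criterion.

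\st{Lemma 2.1.}\cite[Theorem 2.5]{Tre} {\em The flow $(f,Q)$ is exact if and only if, in the sense of distributions,}
\begin{equation}
p(\ell-\av\ell)=-\dv(pf)+\tfrac12\dd(pQ). \label{fp}
\end{equation}

The condition solved in \cite{DD} is obtained by dividing \eqref{fp} by $p$ and taking the gradient. Define
\[
\mu=\av x,\qquad P=\Cov(x,x),\qquad M=-\av{\nb^2\log p},\qquad B=\av{\nb^2\log h}.
\]
Lemma A.2 shows that $M\ge I/C$, although $\nb^2\log p$ itself may be singular or indefinite. For a bounded measurable matrix function $K(\la)$, set
\begin{equation}
f_K=M^{-1}\big[\nb\log h+KM^{-1}\nb\log p\big],\qquad
Q_K=M^{-1}(K+K^T-B)M^{-1}. \label{fam}
\end{equation}
These are the formulas of \cite{DD} with each Hessian replaced by its average. Any bounded measurable $Q(\la)\ge0$ equals $Q_K$ for $K=(B+MQM)/2$.

\st{Theorem 2.1.} {\em Assume (H1) and (H2). There are a continuous vector field $c(x,\la)$ and a continuous symmetric matrix field $S(x,\la)$, neither depending on $K$, with
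\begin{equation}
|c|\le C\delta(|x|+N),\qquad \Lip(c)+\sup_x\|S\|+\Lip(S)\le C\delta N, \label{bounds}
\end{equation}
such that the following hold for every $K$.
\begin{itemize}
\item[(i)] If $Q_K\ge0$, then $(f_K+c,\;Q_K)$ is exact.
\item[(ii)] If $Q_K+S\ge0$, and in particular if $Q_K\ge C\delta N\,I$, then $(f_K+\av c,\;Q_K+S)$ is exact. Here $\av c=\Cov(x,\ell)-M^{-1}\av{\nb\ell}$.
\end{itemize}
In case (i), equation \eqref{sde} has a unique strong solution for each initial condition. The same holds in case (ii) when $Q_K+S$ is uniformly positive definite.}

\medskip
The drift in (ii) uses only the two gradients at the particle and finitely many averages. Even its dependence on the gradients at the particle can be removed.

\st{Theorem 2.2.} {\em Assume (H1) and (H2). There are symmetric matrix fields $\tau$ and $S_1$, neither depending on $K$, with
\[
\tau\ge I/(2\beta),\qquad \av\tau\le P\le CI,\qquad \|S_1\|\le C\delta N,
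\]
such that, for every $K$ and with $D=M^{-1}(K-B/2)$, the flow
\begin{equation}
f=\Cov(x,\ell)+M^{-1}(B-K)(x-\mu),\qquad Q=D\tau+\tau D^T+S_1 \label{lin}
\end{equation}
is exact provided that $Q\ge0$. If $K=B/2+\kappa M$ with a constant $\kappa>C\delta N$, then $Q\ge\kappa I/(2\beta)$ and the solution of \eqref{sde} is unique in law. When $\delta=0$, we have $\tau=M^{-1}$ and $S_1=0$, and \eqref{lin} is $(f_K,Q_K)$.}

\medskip
Thus a multimodal posterior can be reached exactly with a linear drift. The field $\tau$ is the Stein kernel of Fathi \cite{Fat}. Its use in a linear-drift diffusion with a fixed invariant law appears in \cite{FM}.

We measure the stiffness of a flow by
\[
\Lambda(f,Q)=\int_0^1\big(\Lip(f)+\|\av Q\|\big)\,d\la .
\]
This quantity does not change when the homotopy is traversed at a different speed.

\st{Corollary 2.1.} {\em Each of the three families contains an exact flow with $\Lambda\le C(1+\delta N)$. In the family of Theorem 2.1(i), this flow can be taken to be deterministic.}

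\section{Properties of the Flows}

Start independent particles from the prior and move them by any of the uniquely solvable flows above. At $\la=1$ they are independent samples from the posterior. The sample mean and the usual sample covariance are therefore unbiased and strongly consistent. This extends the conclusions of Section 3 of \cite{DD} to all problems satisfying (H1) and (H2).

Theorem 2.1 also bounds the error made by omitting the correction. The proof uses Girsanov's theorem, as in the analysis of annealed Langevin dynamics \cite{GTC}.

\st{Corollary 3.1.} {\em Suppose that $Q_K\ge qI$ with $q>0$. Let $\nu$ be the law at $\la=1$ of the uncorrected flow $(f_K,Q_K)$ started from the prior. Then $\mathrm{KL}(p(\cdot,1)\,\|\,\nu)\le C\delta^2N^2/q$.}

\medskip
The next theorem shows that the term $\delta N$ in Corollary 2.1 is unavoidable. It applies to every exact flow, whatever the form of its drift and diffusion.

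\st{Theorem 3.1.} {\em There is an absolute constant $c_0>0$ with the following property. Let $n\ge2$ and $G\ge0$ satisfy $N_*:=\sqrt n+G\ge400$, and let $0<\delta_*\le1/20$. There is a pair $(g,h)$, with $h$ the likelihood of a linear measurement in Gaussian noise, such that
\begin{itemize}
\item[(a)] (H1) and (H2) hold with $\alpha=1/2$, $\beta=5$, $b=0$, and moreover $\delta\le\delta_*$ and $N\le N_*$;
\item[(b)] every exact flow satisfies $\Lambda(f,Q)\ge c_0\delta_*N_*$.
\end{itemize}}

For $G=0$ the prior and the posterior have the same mode, and the stiffness still grows like $\sqrt n$. For Gaussian problems with the same $\alpha$ and $\beta$, it stays bounded.

\section{Special Cases}

\noindent{\em 1. Linear Gaussian problems.} Suppose that $\nb\log g$ and $\nb\log h$ are linear. Since $g$ and $gh$ are integrable on $\R^n$, the Hessian of $V$ is constant and positive definite. So (H1) and (H2) hold, and $\delta=0$. By \eqref{bounds}, $c=0$ and $S=0$. All three families coincide with the family of Theorem 2.1 of \cite{DD}.

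\medskip\noindent{\em 2. The Exact Flow and the Gromov flow.} In \cite{DD} these correspond to $K=B/2$ and $K=0$. Theorem 2.1(i) gives an exact nonlinear version of the first. It gives one of the second whenever $B\le0$, for instance when $h$ is log-concave.

\medskip\noindent{\em 3. Nonlinear models.} Conditions (H1) and (H2) hold if $V$ has a bounded Hessian and is the sum of a strongly convex function and a Lipschitz function. The prior may thus be any finite Gaussian mixture with a common covariance. The likelihood may be a finite product of factors of the following types:
\begin{itemize}
\item logistic factors, or linear measurements in Gaussian or Student noise;
\item slant ranges $\sqrt{a^2+|x-x_0|^2}$, $a>0$, in Gaussian noise;
\item smooth bounded measurement functions with bounded first and second derivatives, in Gaussian noise.
\end{itemize}

\noindent{\em 4. The Poisson flow.} The usual exact drift is $\nb\psi$, where $\psi$ is the finite-energy solution of $\dv(p\nb\psi)=-p(\ell-\av\ell)$. It cannot replace our construction. Take $-\log g=U(x_1)+x_2^2/2$, with $U''\in[1,2]$ nonconstant, and $\ell=x_1x_2/2$. Then (H1) and (H2) hold with $b=0$. At $\la=0$ we have $\psi=x_2a(x_1)/2$, where $a$ is the Lipschitz solution of the resolvent equation $a''-U'a'-a=-x_1$. If $a$ were affine, then $U'$ would be affine too. Hence $\partial_1^2\psi=x_2a''(x_1)/2$ is unbounded above and below.

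\section{Stability Analysis}

We consider the flows of Theorem 2.1(i). Let $\tilde x$ be the difference of two solutions driven by the same noise, and let $\mathcal W_1$ be the Wasserstein distance of order one.

\st{Theorem 5.1.} {\em Assume (H1) and (H2).
\begin{itemize}
\item[(i)] For every $K$ with $Q_K\ge0$ and almost every $\la$,
\[
\Big|\frac{d}{d\la}\big(\tilde x^TM\tilde x\big)+(M\tilde x)^TQ_K(M\tilde x)\Big|\le C\delta(N+\|K\|)\,|\tilde x|^2 .
\]
\item[(ii)] Let $K=(B+qM^2)/2$, so that $Q_K=qI$, with a constant $q\ge C(1+\delta N)$. If $\nu_\la$ is the law of the flow started from any law $\nu_0$ with finite mean, then
\[
\mathcal W_1(\nu_\la,p(\cdot,\la))\le Ce^{-q\la/C}\,\mathcal W_1(\nu_0,g).
\]
If $b=0$, then also $\frac{d}{d\la}|\tilde x|^2\le-\frac{\alpha q}{2}|\tilde x|^2$.
\end{itemize}}

For $\delta=0$, part (i) is the Lyapunov identity in Lemma 5.1 of \cite{DD}. Part (ii) shows that enough diffusion makes an exact flow forget errors in its initial law, even for multimodal problems. The amount of diffusion is of the right order.

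\st{Theorem 5.2.} {\em Take the pair $(g,h)$ of Theorem 3.1. Let $(f,Q)$ be an exact flow with $\Lambda(f,Q)<\infty$ and with $Q$ independent of $x$. Suppose that $(f(x,\la)-f(y,\la))\cdot(x-y)\le0$ for all $x,y,\la$, so that $|\tilde x|$ never increases. Then}
\[
\int_0^1\|Q(\la)\|\,d\la\ge c_0\delta_*N_* .
\]

If the non-Gaussian factor is deleted from this example, the Exact Flow has this monotonicity with no diffusion at all.

\section{Conclusions}

The family of Dai and Daum extends to an exact family for a class of nonlinear and multimodal problems. The nonlinearity can be placed in the drift or in the diffusion, and the worst-case cost is of order $\delta N$ in either case.

The results concern the flows themselves, not their implementation. The corrections $c$, $S$ and $S_1$ are given by integrals along rays and along Langevin paths, and $\tau$ by a Monge--Amp\`ere equation. They are not closed-form expressions. We have not analyzed the error of estimating them, or the averages in \eqref{fam}, from finitely many particles. The dependence of $C$ on $\alpha,\beta,b$ has not been optimized and is exponential in $b^2/\alpha$.

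\section*{Appendix}

We begin with four lemmas. By (H2), $x\cdot\nb V\ge\alpha|x|^2-(b+N)|x|$. Hence $p$ has Gaussian tails, uniformly in $\la$. This justifies the integrations by parts below and makes $\mu,M,B$ continuously differentiable in $\la$. The identity $\av{x\cdot\nb V}=n$ gives
\begin{equation}
\av{|x|^2}\le CN^2 . \label{mom}
\end{equation}
We also have $|\nb V|+|\nb\ell|\le C(|x|+N)$ and $\|M\|+\|B\|\le C$.

The first lemma is a version of Eberle's contraction estimate \cite{Ebe}.

\st{Lemma A.1.} {\em Let $F(x,t)$ be continuous, uniformly Lipschitz in $x$, and satisfy
\[
(F(x,t)-F(y,t))\cdot(x-y)\le-a|x-y|^2+b|x-y|,\qquad a>0.
\]
Then the laws $\nu_t,\nu_t'$ of two solutions of $dX=F\,dt+\sqrt2\,dW$ satisfy $\mathcal W_1(\nu_t,\nu'_t)\le C_1e^{-t/C_1}\mathcal W_1(\nu_0,\nu'_0)$, where $C_1$ depends only on $a$ and $b$.}

\smallskip\noindent{\em Proof.} Couple the solutions by reflection until they meet, and let them coincide afterwards. Before they meet, their distance obeys $dr\le(b-ar)\,dt+2\sqrt2\,d\widetilde W$ for a scalar Brownian motion $\widetilde W$. Put $k=b+1$, $r_0=2k/a$, $\ep=e^{-kr_0}$ and $\omega(r)=\ep r+1-e^{-kr}$. Then
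\[
4\omega''+(b-ar)\omega'\le-3k^2e^{-kr}+\ep(b-ar)\le-\ep(1+ar/2).
\]
The last step uses $e^{-kr}\ge\ep$ for $r\le r_0$, and $b-ar/2\le-1$ for $r\ge r_0$. Since $\omega\le1+r$, It\^o's formula shows that $E\,\omega(r_t)$ decays at rate $\ep\min(1,a/2)$. Finally, $\ep r\le\omega(r)\le(1+k)r$. \qed

\medskip
Fix $\la$, and let $T_t$ be the Markov semigroup with generator $L=\Delta-\nb V\cdot\nb$. It is reversible with respect to $p$. Estimates of the next type are familiar from Stein's method \cite{MG,GDVM}. We include a proof because we have no bound on third derivatives.

\st{Lemma A.2.} {\em Let $u$ be Lipschitz with $\av u=0$. Then $\psi=\int_0^\infty T_tu\,dt$ is a weak solution of $\dv(p\nb\psi)=-pu$, and
\[
\sup|\nb\psi|+\Lip(\nb\psi)\le C\Lip(u).
\]
If $u$ is continuous in $(x,\la)$ and uniformly Lipschitz in $x$, then $\nb\psi$ is continuous in $(x,\la)$. Moreover, $|\Cov(u_1,u_2)|\le C\Lip(u_1)\Lip(u_2)$ for all Lipschitz $u_1,u_2$, and $P\le CI$, $M\ge I/C$.}

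\smallskip\noindent{\em Proof.} Lemma A.1 gives $\Lip(T_tu)\le Ce^{-t/C}\Lip(u)$. Since $\av{T_tu}=0$, \eqref{mom} gives
\[
|T_tu(x)|\le Ce^{-t/C}\Lip(u)(|x|+N).
\]
So the integral converges and $\Lip(\psi)\le C\Lip(u)$. For a test function $\phi$, reversibility gives $\av{\psi L\phi}=\int_0^\infty\frac{d}{dt}\av{\phi\,T_tu}\,dt=-\av{u\phi}$. This is the asserted equation.

Suppose first that $u$ is smooth. Then $\psi$ is smooth by elliptic regularity. For a unit vector $e$, the bounded function $\psi_e=e\cdot\nb\psi$ satisfies
\[
L\psi_e=(\nb^2V e)\cdot\nb\psi-e\cdot\nb u ,
\]
so $|L\psi_e|\le C\Lip(u)$. By It\^o's formula, $\psi_e=T_1\psi_e-\int_0^1T_tL\psi_e\,dt$. For bounded continuous $F$, the Bismut--Elworthy--Li formula \cite{EL} reads
\[
e\cdot\nb T_tF(x)=\frac1{\sqrt2\,t}\,E\Big[F(X_t)\int_0^t(\partial_xX_s\,e)\cdot dW_s\Big].
\]
Since $\|\partial_xX_s\|\le e^{\beta s}$, it yields $\Lip(T_tF)\le e^\beta t^{-1/2}\sup|F|$ for $t\le1$. Hence $\Lip(\psi_e)\le C\Lip(u)$ for every $e$.

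For general $u$, mollify and recenter. The corresponding functions $\psi$ converge pointwise by dominated convergence, and the bounds pass to the limit. Continuity of $\psi$ in $(x,\la)$ follows from the continuous dependence of the Langevin diffusion on $(x,\la)$ and dominated convergence. The uniform bound on $\Lip(\nb\psi)$ then gives continuity of $\nb\psi$.

Taking $u=u_1-\av{u_1}$, we get $\Cov(u_1,u_2)=\av{\nb\psi\cdot\nb u_2}$. This proves the covariance bound and $P\le CI$. Lastly, $M=\av{\nb V\nb V^T}$ and $\av{(e\cdot\nb V)(e\cdot(x-\mu))}=1$. The Cauchy--Schwarz inequality gives $(e^TMe)(e^TPe)\ge1$. \qed

\medskip
Let $\zeta$ be a Lipschitz vector field with $\av\zeta=0$. Apply Lemma A.2 to each component to obtain a field $\Psi$, and put $\mathcal S[\zeta]_{ij}=\partial_j\Psi_i+\partial_i\Psi_j$. By linearity, $e\cdot\Psi$ is the solution for $u=e\cdot\zeta$, for every unit vector $e$. The bounds therefore hold in operator norm:
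\begin{equation}
\tfrac12\dd(p\,\mathcal S[\zeta])=-\dv(p\zeta),\qquad
\sup\|\mathcal S[\zeta]\|+\Lip(\mathcal S[\zeta])\le C\Lip(\zeta). \label{Sop}
\end{equation}

The next lemma is the main estimate. Integration along rays is the classical device behind Bogovskii's formula \cite{Bog}.

\st{Lemma A.3.} {\em Let $u\in C^1(\R^n)$ satisfy $\av u=0$ and $|\nb u|\le\eta(|x|+N)$. There is a vector field $w$ with
\[
\dv(pw)=-pu,\qquad |w|\le C\eta(|x|+N),\qquad \Lip(w)\le C\eta N .
\]
If $u$ is continuous in $(x,\la)$, with $\eta$ fixed, then so is $w$.}

\smallskip\noindent{\em Proof.} From $\av u=0$ and \eqref{mom} we get $|u|\le C\eta(|x|+N)^2$. Choose $R=CN\ge N$, independent of $\la$, so that $x\cdot\nb V-n\ge\alpha|x|^2/2$ for $|x|\ge R$. For $r=|x|>R$, define
\[
a(x)=\int_1^\infty u(sx)\,k(s,x)\,ds,\qquad k(s,x)=s^{n-1}e^{V(x)-V(sx)} .
\]
We have $k(1,x)=1$ and
\[
\partial_s\log k=\frac{n-1-sx\cdot\nb V(sx)}{s}\le-\frac{\alpha r^2}2 .
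\]
Thus $k\le e^{-\alpha r^2(s-1)/2}$. Since $r\ge1$, it follows that
\begin{equation}
\int_1^\infty s^3(s-1)^jk\,ds\le Cr^{-2-2j},\qquad j=0,1. \label{ray}
\end{equation}
Because $r\ge N$, we have $|u(sx)|\le C\eta s^2r^2$ and $|s\nb u(sx)|\le2\eta s^2r$. By (H1),
\[
|\nb_x\log k|\le|\nb V(x)-\nb V(sx)|+(s-1)|\nb V(sx)|\le Cs(s-1)r .
\]
These bounds allow differentiation under the integral. With \eqref{ray} they give
\begin{equation}
|a|\le C\eta,\qquad |\nb a|\le C\eta\,(r\cdot r^{-2}+r^3\cdot r^{-4})\le C\eta/r . \label{abd}
\end{equation}
Also $p(x)a(x)=\int_1^\infty(pu)(sx)s^{n-1}ds$. Hence, for $|x|>R$,
\[
\dv(p\,a\,x)=\int_1^\infty\frac{d}{ds}\big[s^n(pu)(sx)\big]\,ds=-pu .
\]

Let $\chi(x)=\theta(|x|/R)$, where $\theta$ is a fixed smooth function with values in $[0,1]$, equal to $0$ on $[0,2]$ and to $1$ on $[3,\infty)$. Put $w_1=\chi\,a\,x$. Its Jacobian is $\chi aI+x(\chi\nb a+a\nb\chi)^T$. By \eqref{abd}, $\Lip(w_1)\le C\eta$ and $|w_1|\le C\eta|x|$. The remainder
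\[
u_1=u+p^{-1}\dv(pw_1)=(1-\chi)u+a\,x\cdot\nb\chi
\]
has mean zero and vanishes for $|x|\ge3R$. For $|x|\le3R$ we have
\[
|\nb u|\le C\eta N,\qquad |u||\nb\chi|\le C\eta N^2/R\le C\eta N,\qquad |\nb(a\,x\cdot\nb\chi)|\le C\eta/R .
\]
So $\Lip(u_1)\le C\eta N$. Let $\psi$ be the solution of Lemma A.2 for $u_1$. Then $w=w_1+\nb\psi$ has the required properties. Continuity in $(x,\la)$ follows from dominated convergence and Lemma A.2. \qed

\medskip
The last lemma concerns the kernel of \cite{Fat} and uses the variational problem of \cite{CK}. Bounds for log-concave measures are in \cite{FM}, and Caffarelli's contraction theorem is applied to moment maps in \cite{MR}. We give a proof that does not require log-concavity.

We use the contraction theorem in the following form \cite{Caf,FGP}. Let $e^{-U_0}$ and $e^{-U_1}$ be probability densities with finite second moments, where $U_1$ may take the value $+\infty$. Suppose that $U_0-a_0|x|^2/2$ is concave and $U_1-a_1|x|^2/2$ is convex, with $a_0,a_1>0$. Then the Brenier map from $e^{-U_0}$ to $e^{-U_1}$ is $\sqrt{a_0/a_1}$-Lipschitz.

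\st{Lemma A.4.} {\em There is a symmetric Borel matrix field $\tau(x,\la)$ with
\[
\sum_j\partial_j(p\tau_{ij})=-p\,(x-\mu)_i,\qquad \tau\ge I/(2\beta),\qquad \av\tau\le P .
\]
It is locally bounded and locally H\"older continuous in $x$, uniformly in $\la$. If $\delta=0$, one may take $\tau=M^{-1}$.}

\smallskip\noindent{\em Proof.} The last assertion is a direct calculation for a Gaussian density. In general, translate $x$ so that $\mu=0$. Let $\mathcal C$ be the set of convex $C^1$ functions $\varphi$ with $\varphi(0)=0$, $\nb\varphi(0)=0$ and $\Lip(\nb\varphi)\le2\beta$. It is compact under locally uniform convergence. Writing $\varphi^*$ for the Legendre transform, define
\[
J(\varphi)=\log\int e^{-\varphi^*}dy-\av\varphi .
\]
On $\mathcal C$ we have $0\le\varphi\le\beta|x|^2$ and $\varphi^*\ge|y|^2/(4\beta)$. If $\varphi_j\to\varphi$, then $\liminf\varphi_j^*\ge\varphi^*$. By Fatou's lemma, $J$ is upper semicontinuous in $(\varphi,\la)$. It therefore has a maximizer $\varphi$, which can be chosen as a Borel function of $\la$ \cite[Proposition 7.33]{BS}. Since $\mu=0$, adding an affine function does not change $J$. So $\varphi$ maximizes $J$ among all convex functions with $2\beta$-Lipschitz gradient. Put $Z=\int e^{-\varphi^*}$. The inequalities $J(\beta|x|^2)\le\log Z\le\frac n2\log(4\pi\beta)$ bound $Z$ above and away from zero, uniformly in $\la$.

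Let $\nb\phi$ be the Brenier map from $p$ to $\nu=e^{-\varphi^*}/Z$. The function $\varphi^*-|y|^2/(4\beta)$ is convex. By (H1) and the contraction theorem, $\Lip(\nb\phi)\le\sqrt2\,\beta$. Hence $J(\phi)\le J(\varphi)$. On the other hand, Jensen's inequality and then Young's inequality give
\[
J(\phi)-J(\varphi)\ge\int(\varphi^*-\phi^*)\,d\nu+\av{\varphi-\phi}
=\av{\varphi(x)+\varphi^*(\nb\phi)-x\cdot\nb\phi}\ge0 .
\]
Equality must hold in Young's inequality almost everywhere, so $\nb\phi=\nb\varphi$. Thus $\nb\varphi$ is $\sqrt2\,\beta$-Lipschitz and transports $p$ to $\nu$. The Jacobian equation \cite{McC} becomes
\begin{equation}
\det\nb^2\varphi=Z\,p\,e^{\,x\cdot\nb\varphi-\varphi}\quad\text{almost everywhere}. \label{MA}
\end{equation}

The right side of \eqref{MA} is locally Lipschitz and locally bounded away from zero, uniformly in $\la$. Since $\nb^2\varphi\le2\beta I$, the Hessian is locally bounded below as well. Hence $\nb\varphi$ is locally bi-Lipschitz, and $\varphi$ is a strictly convex Alexandrov solution of \eqref{MA}. The interior estimates of \cite{Caf2} give local H\"older bounds for $\nb^2\varphi$, uniformly in $\la$, and Schauder theory shows that $\varphi$ is smooth.

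Put $\tau=(\nb^2\varphi)^{-1}\ge I/(2\beta)$. By \eqref{MA},
\[
p\tau=Z^{-1}e^{\varphi-x\cdot\nb\varphi}\operatorname{cof}(\nb^2\varphi).
\]
The cofactor matrix is divergence free, and $\nb(\varphi-x\cdot\nb\varphi)=-\nb^2\varphi\,x$. This gives $\sum_j\partial_j(p\tau_{ij})=-px_i$.

It remains to bound $\av\tau$. For a unit vector $e$ and $0<t<(2-\sqrt2)\beta$, the function $\varphi_t=\varphi+t(e\cdot x)^2/2$ has a $2\beta$-Lipschitz gradient. The injective substitution $y=\nb\varphi_t(x)$ and \eqref{MA} give
\[
\int e^{-\varphi_t^*}dy\ge Z\,\av{e^{-t(e\cdot x)^2/2}(1+t\,e^T\tau e)} .
\]
Since $J(\varphi_t)\le J(\varphi)$, the average on the right is at most $\exp(t\,e^TPe/2)$. Subtract $\av{e^{-t(e\cdot x)^2/2}}\ge1-t\,e^TPe/2$, divide by $t$, and let $t\downarrow0$. Monotone convergence gives $\av{e^T\tau e}\le e^TPe$. \qed

\pf{Theorem 2.1}
We first separate the Gaussian part of the problem. Put
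\begin{gather*}
\bar v=M^{-1}\big[\av{\nb\ell}+\tfrac12B(x-\mu)\big],\\
e_1=\nb\ell-\av{\nb\ell}-B(x-\mu),\qquad e_2=\nb V-M(x-\mu).
\end{gather*}
The fields $e_1$ and $e_2$ have mean zero and are $2\delta$-Lipschitz. By \eqref{mom} and Lemma A.2,
\[
|e_1|+|e_2|\le C\delta(|x|+N),\qquad |\bar v|\le C(|x|+N).
\]
The function
\[
u=\ell-\av\ell+p^{-1}\dv(p\bar v)=\ell-\av\ell+\tfrac12\operatorname{tr}(M^{-1}B)-\nb V\cdot\bar v
\]
has mean zero. Its gradient is
\[
\nb u=\nb\ell-\nb^2V\,\bar v-\tfrac12BM^{-1}\nb V=e_1-(\nb^2V-M)\bar v-\tfrac12BM^{-1}e_2 .
\]
Hence $|\nb u|\le C\delta(|x|+N)$. Let $w$ be given by Lemma A.3, and put $v=\bar v+w$. Then
\begin{equation}
-\dv(pv)=p(\ell-\av\ell),\qquad |v|\le C(|x|+N),\qquad \Lip(v)\le C(1+\delta N). \label{v}
\end{equation}
Multiplying the first identity by $x$ and integrating gives $\av v=\Cov(x,\ell)$. Now define
\[
c=v-f_{B/2}=w-M^{-1}e_1+\tfrac12M^{-1}BM^{-1}e_2,\qquad S=\mathcal S[c-\av c].
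\]
The bounds \eqref{bounds} follow from Lemma A.3 and \eqref{Sop}, and continuity follows from Lemmas A.2 and A.3. Since $\av{\nb V}=0$, we have $\av c=\Cov(x,\ell)-M^{-1}\av{\nb\ell}$.

For (i), put $\Gamma=M^{-1}(K-B/2)M^{-1}$. Then
\begin{equation}
f_K+c=v+\Gamma\nb\log p,\qquad Q_K=\Gamma+\Gamma^T. \label{split}
\end{equation}
As $\Gamma$ does not depend on $x$, we have $\dv(p\Gamma\nb\log p)=\frac12\dd(pQ_K)$. So \eqref{fp} follows from \eqref{v}.

For (ii), \eqref{Sop} gives $\frac12\dd(pS)=-\dv(p(c-\av c))$. The right side of \eqref{fp} is therefore the same as in (i).

Lemma 2.1 now gives exactness in both cases. The drifts are uniformly Lipschitz with linear growth, and the square root of a uniformly positive definite Lipschitz matrix field is Lipschitz. It\^o's existence and uniqueness theorem gives the last assertions. \qed

\pf{Theorem 2.2}
Take $\tau$ from Lemma A.4 and $S_1=\mathcal S[w-\av w]$, with $w$ and $v$ as in the preceding proof. Then $\|S_1\|\le C\delta N$. The drift in \eqref{lin} equals
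\[
f=v-(w-\av w)-D(x-\mu).
\]
By \eqref{Sop} and Lemma A.4,
\[
\tfrac12\dd(pS_1)=-\dv\big(p(w-\av w)\big),\qquad
\tfrac12\dd\big(p(D\tau+\tau D^T)\big)=-\dv\big(pD(x-\mu)\big).
\]
The right side of \eqref{fp} therefore equals $-\dv(pv)$, and \eqref{fp} holds by \eqref{v}. The integrability required in Lemma 2.1 follows from $\av{\|\tau\|}\le\operatorname{tr}P$.

If $K=B/2+\kappa M$, then $D=\kappa I$, and
\[
Q=2\kappa\tau+S_1\ge(\kappa/\beta-C\delta N)I\ge\kappa I/(2\beta)
\]
once $\kappa$ exceeds a sufficiently large multiple of $\delta N$. The coefficients are Borel and locally bounded, and $Q$ is uniformly positive definite and continuous in $x$, uniformly in $\la$. Under these conditions the martingale problem has at most one solution \cite[Section 10.1]{SV}.

If $\delta=0$, then $w=0$, $e_1=e_2=0$ and $\tau=M^{-1}$. Substitution in \eqref{lin} gives $(f_K,Q_K)$. \qed

\pf{Corollaries 2.1 and 3.1}
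In Theorem 2.1(i), take $K=B/2$. This gives the flow $(v,0)$, and \eqref{v} applies. In Theorem 2.1(ii), take $K=(B+qM^2)/2$. In Theorem 2.2, take $K=B/2+\kappa M$. If $q$ and $\kappa$ are suitable constant multiples of $1+\delta N$, both flows are exact and satisfy $\Lambda\le C(1+\delta N)$.

For Corollary 3.1, the flows $(f_K+c,Q_K)$ and $(f_K,Q_K)$ have Lipschitz drifts, the same nondegenerate diffusion and the same initial law. By Girsanov's theorem, the relative entropy of the first path law with respect to the second is $\frac12\int_0^1\av{c^TQ_K^{-1}c}\,d\la$. By \eqref{bounds} and \eqref{mom}, this is at most $C\delta^2N^2/q$. Passing to the marginals at $\la=1$ does not increase relative entropy. \qed

\pf{Theorem 3.1}
The idea is to make the variance of one coordinate oscillate about $N_*$ times along the homotopy. Write $x=(\xi,y)\in\R\times\R^{n-1}$ and $\ep=\delta_*/6\le1/120$. Define
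\[
g\propto e^{-\xi^2/2-|y|^2}(1+\ep m),\qquad m=\cos\xi\,\cos\rho(y),\qquad h\propto e^{-|y-z|^2},
\]
where
\[
\rho(y)=|y|,\ \ z=0\quad\text{if }\sqrt n\ge G;\qquad
\rho(y)=y_1,\ \ z=(G/2,0,\dots,0)\quad\text{if }\sqrt n<G .
\]
In both cases $m$ is smooth, with $|m|\le1$, $|\nb m|\le1$, $\|\nb^2m\|\le2$ and $\nb m(0)=0$. Hence $\|\nb^2\log(1+\ep m)\|\le3\ep$, and (a) follows.

Let $\gamma_\la$ be the Gaussian density obtained from $p$ by setting $\ep=0$. Under $\gamma_\la$, the variable $\xi$ is standard normal and independent of $y$, which has mean $\la z/(1+\la)$ and covariance $I/(2+2\la)$. Put $j(\la)=E_{\gamma_\la}\cos\rho(y)$. For a standard normal $\xi$ we have $E\cos\xi=e^{-1/2}$ and $E[\xi^2\cos\xi]=0$. Therefore
\begin{equation}
p=\frac{\gamma_\la(1+\ep m)}{1+\ep e^{-1/2}j(\la)},\qquad \av\xi=0,\qquad
\sigma^2(\la):=\av{\xi^2}=\frac1{1+\ep e^{-1/2}j(\la)} . \label{sig}
\end{equation}

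The Gaussian Poincar\'e inequality gives $\Var_{\gamma_\la}\rho\le1/2$. The mean $\bar\rho(\la)=E_{\gamma_\la}\rho$ is continuous and monotone. In the first case, $\bar\rho(\la)=\bar\rho(0)/\sqrt{1+\la}$ with $\bar\rho(0)^2\ge(n-2)/2$ and $\sqrt n\ge200$. So $\bar\rho$ sweeps an interval of length at least $\sqrt n/5$. In the second case it sweeps an interval of length $G/4$. Either length is at least $N_*/10$.

Consequently there are at least $N_*/(20\pi)-2\ge N_*/100$ disjoint intervals $[s,t]\subset[0,1]$ for which $\bar\rho(s)$ is an even multiple of $\pi$ and $\bar\rho(t)$ is an odd multiple. Since $E_{\gamma_\la}\cos(\rho-\bar\rho)\ge1-\frac12\Var_{\gamma_\la}\rho\ge3/4$, we have $j(s)\ge3/4$ and $j(t)\le-3/4$. By \eqref{sig},
\begin{equation}
\sigma^2(t)-\sigma^2(s)\ge\tfrac32e^{-1/2}\ep\ge0.9\,\ep . \label{osc}
\end{equation}

Let $(f,Q)$ be exact. We may assume that $\Lambda(f,Q)<\infty$. Then $\av{|\xi f_1|}$ is integrable in $\la$, so a cutoff argument lets us test \eqref{fp} against $\xi^2$. By Lemma A.2,
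\[
\sigma^2(t)-\sigma^2(s)=\int_s^t\big(2\Cov(\xi,f_1)+\av{Q_{11}}\big)\,d\la
\le C\int_s^t\big(\Lip(f)+\|\av Q\|\big)\,d\la .
\]
Here $C$ is absolute, because $\alpha,\beta,b$ are fixed. Summing over the intervals and using \eqref{osc} proves (b). \qed

\pf{Theorem 5.1}
(i) By \eqref{v}, $\Var\ell=\av{v\cdot\nb\ell}\le CN^2$. Differentiating $M=\av{\nb^2V}$ gives
\[
\frac{dM}{d\la}=-B+\av{(\nb^2V-M)(\ell-\av\ell)},
\qquad\text{so}\qquad \Big\|\frac{dM}{d\la}+B\Big\|\le C\delta N .
\]
The noise cancels in $\tilde x$. By \eqref{bounds} and the Lipschitz bounds on $e_1$ and $e_2$,
\[
\Big|\frac{d\tilde x}{d\la}-M^{-1}(B-K)\tilde x\Big|\le C\delta(N+\|K\|)|\tilde x| .
\]
Up to the stated error, the derivative of $\tilde x^TM\tilde x$ is therefore
\[
\tilde x^T(B-K-K^T)\tilde x=-(M\tilde x)^TQ_K(M\tilde x).
\]

(ii) By \eqref{split}, the drift is $f=v-\frac q2\nb V$. By \eqref{v}, we may assume that $q\ge4\Lip(v)/\alpha$ for all $\la$. Then (H2) gives
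\[
(f(x)-f(y))\cdot(x-y)\le-\frac q2\Big(\frac\alpha2|x-y|^2-b|x-y|\Big).
\]
For $b=0$ this is the last assertion. In general, change time to $t=q\la/2$ and apply Lemma A.1 with $a=\alpha/2$, taking the second solution to start from $g$. \qed

\pf{Theorem 5.2}
Fix one of the intervals $[s,t]$ in \eqref{osc}. Since $Q$ is independent of $x$ and $f$ is Lipschitz, $x(t)$ is a function of $x(s)$ and of the noise on $[s,t]$. By monotonicity, it is $1$-Lipschitz in $x(s)$. Also by monotonicity, adding $\int\omega\,d\la$ to the Brownian path moves $x(t)$ by at most
\[
\int_s^t|Q^{1/2}\omega|\,d\la\le\Big(\int_s^t\|Q\|\,d\la\Big)^{1/2}\|\omega\|_{L^2}.
\]
The Gaussian Poincar\'e inequality on Wiener space thus bounds the conditional variance of $\xi(t)$ given $x(s)$ by $\int_s^t\|Q\|\,d\la$. The function $\Phi(x)=E[\xi(t)\mid x(s)=x]$ is $1$-Lipschitz, and
\begin{equation}
\sigma^2(t)\le\Var_{p(\cdot,s)}\Phi+\int_s^t\|Q\|\,d\la . \label{tot}
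\end{equation}

We claim that the variance on the right is at most $\sigma^2(s)+18\ep^2$. Work at $\la=s$, and write $\gamma=\gamma_s$. By \eqref{sig}, $\eta:=\sup|p/\gamma-1|\le3\ep$. Decompose
\[
\Phi=a_0+a_1\xi+\Phi_\perp,
\]
where $\Phi_\perp$ is orthogonal to $1$ and $\xi$ in $L^2(\gamma)$, and put $r=\|\Phi_\perp\|_{L^2(\gamma)}$. The negative of the Ornstein--Uhlenbeck generator of $\gamma$ has eigenvalue $0$ on the constants and eigenvalue $1$ on $\xi$. All its other eigenvalues are at least $2$. Hence $a_1^2+2r^2\le E_\gamma|\nb\Phi|^2\le1$. Moreover,
\[
|\av{\xi\Phi_\perp}|\le\eta r,\qquad \av{\Phi_\perp^2}\le(1+\eta)r^2,\qquad \sigma^2(s)\ge1-\eta .
\]
It follows that
\begin{align*}
\Var_{p(\cdot,s)}\Phi&\le\av{(a_1\xi+\Phi_\perp)^2}\le(1-2r^2)\sigma^2(s)+2\eta r+(1+\eta)r^2\\
&\le\sigma^2(s)+2\eta r-(1-3\eta)r^2\le\sigma^2(s)+\frac{\eta^2}{1-3\eta}\le\sigma^2(s)+18\ep^2 .
\end{align*}
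This proves the claim. By \eqref{osc} and \eqref{tot}, $\int_s^t\|Q\|\,d\la\ge0.9\,\ep-18\ep^2\ge3\ep/4$. Summing over the intervals proves the theorem, after decreasing $c_0$ if necessary. \qed

\end{document}
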